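# Fast Mixing inside the States of the Large-$p$ Ising Spin Glass up to the Gardner Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Glauber dynamics for the zero-field Ising pure $p$-spin glass, with $p$ fixed and large, in a Hamming ball of radius of order $n/p$ around a Gibbs sample. Suppose that $(1+\varepsilon)\sqrt{2\log p/p}\le\beta\le c_0\,2^pp^{-3/2}$. Then, with high probability, the ball traps the dynamics for an exponential time, and the spectral gap inside it is at least a universal constant. Both ends of this range are sharp, the first to leading order in $p$ and the second up to a universal factor. Below $(1-\varepsilon)\sqrt{2\log p/p}$, the chain leaves the ball in unit time with high probability. Above $C_0\,2^pp^{-3/2}$, the scale of the predicted Gardner transition, the gap is $O(1/n)$ with probability bounded away from zero. The proof uses the replica-pair comparison of [1], with the Gibbs sample as the reference configuration.

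## 1 Introduction

### 1.1 Main result

Let $(g_S)$ be independent standard Gaussians indexed by the $p$-subsets $S\subseteq[n]$, and write $x_S=\prod_{i\in S}x_i$. The Ising pure $p$-spin model on $\{\pm1\}^n$ is

$$H(x):=\alpha\sum_{|S|=p}g_Sx_S,\qquad \alpha^2:=n\Big/\binom np,\qquad \mu(x):=\frac{e^{\beta H(x)}}{Z}.\tag{1}$$

Let $d$ be Hamming distance, and put

$$\mathcal B(\tau,k):=\{x:d(x,\tau)\le k\},\qquad \mu_{\tau,k}:=\mu(\,\cdot\mid\mathcal B(\tau,k)).$$

All dynamics are heat-bath Glauber dynamics with rate one per site, and $P_t$ is the semigroup for $\mu$. Define two scales,

$$\beta_{\rm d}:=\sqrt{\frac{2\log p}{p}},\qquad \beta_{\rm G}:=2^pp^{-3/2}.$$

For large $p$, physicists predict that $\mu$ splits into long-lived states near $\beta_{\rm d}$ [4], and that the dynamics relaxes quickly inside each of them. These states should remain stable through the static transition near $\sqrt{2\log2}$, until they break up at the Gardner transition [5]. Gardner's stability condition, evaluated at large $p$, fails at $\beta$ of order $\beta_{\rm G}$.

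**Theorem 1.1.** *There are universal constants $\kappa_*,c_0,C_0>0$ with the following property. For every $\varepsilon\in(0,1)$ there are $a\in(0,1/4]$ and $p_0$ such that the statements below hold for fixed $p\ge p_0$, fixed $\beta>0$ and all large $n$. Here $K:=16\lfloor an/(16p)\rfloor$, the configuration $\tau$ is drawn from $\mu$, probabilities include the disorder, and $c'>0$ depends only on $(\varepsilon,p,\beta)$.*

1. *If $\beta\le(1-\varepsilon)\beta_{\rm d}$, then with probability $1-o(1)$ the dynamics started at $\tau$ leaves $\mathcal B(\tau,K)$ by time $1$.*

2. *If $(1+\varepsilon)\beta_{\rm d}\le\beta\le c_0\beta_{\rm G}$, then with probability at least $1-e^{-c'n}$,*
$$\mathrm{gap}(\mu_{\tau,K})\ge\kappa_*,$$
*and for all $x\in\mathcal B(\tau,K/8)$ and $n/c'\le t\le e^{c'n}$,*
$$\|P_t(x,\cdot)-\mu_{\tau,K}\|_{\rm TV}\le e^{-c'n}.$$

3. *If $\beta\ge C_0\beta_{\rm G}$, then with probability at least $c'$,*
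$$\mathrm{gap}(\mu_{\tau,K})\le\frac1{c'n}.$$

Part 2 yields a decomposition of the Gibbs measure into pure states, and exponential relaxation to a plateau.

**Corollary 1.2.** *Under the assumptions of part 2, the following holds with probability at least $1-e^{-c'n}$ over the disorder. There are disjoint Hamming balls $\mathcal C_j$ of radius $K/4$ and total mass at least $1-e^{-c'n}$ such that every $\mu_j:=\mu(\cdot\mid\mathcal C_j)$ satisfies*

$$\mathrm{gap}(\mu_j)\ge\kappa_*,\qquad\|\mathrm{Cov}(\mu_j)\|_{\rm op}\le1/\kappa_*.$$

*Moreover, the stationary dynamics $(X_t)$ for $\mu$ satisfies, for all $|f|\le1$ and $0\le t\le e^{c'n}$,*

$$\Big|\mathbb E[f(X_0)f(X_t)\mid g]-\sum_j\mu(\mathcal C_j)\,\mu_j(f)^2\Big|\le e^{-\kappa_*t}+e^{-c'n}.$$

We do not treat small $p$, and we do not match $c_0$ with $C_0$. Part 3 concerns the balls themselves and does not describe a finer decomposition of them.

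### 1.2 Earlier work and method

Talagrand [6] constructed the low-temperature states for large $p$ and studied their purity by the cavity method. Shattering was proved by Gamarnik, Jagannath and Kızıldağ [7], and down to $(1+o(1))\beta_{\rm d}$ by El Alaoui [8]. At the level of the Parisi measure, Zhou [9] established the transition to one-step replica symmetry breaking, and [10] shows that one step does not suffice as $\beta\to\infty$. Exponentially slow global mixing is proved in [11, 12]. None of these works bounds the spectral gap inside a state. Mixing within a phase has recently been proved for other models [13, 14], whose phases are singled out by an order parameter such as the magnetization.

Our starting point is the replica-pair comparison of [1], which builds on Bandeira, El Alaoui and Rödder [2]. A related use of two replicas appears in [14]. In [1, 2] a strong external field keeps the replicas close. Here there is no external field, but a Gibbs sample sees large local fields of its own, and they can play the same role.

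The difficulty is that this reference configuration depends on the disorder. The usual planting argument [15] stops at the static transition. We use instead that the disorder seen from a Gibbs sample is strongly log-concave at every temperature. Tilting by a fractional power of $Z$ preserves this property and gives a bound of the right order on the density of small local fields. We also replace the Hamming core of [1] by a core weighted by the local fields. This removes a logarithmic loss and makes the gap independent of $\beta$ and $p$.

### 1.3 Organization

Section 2 fixes notation and states the two imported results. Section 3 proves a deterministic criterion for a spectral gap in a ball. Section 4 develops log-concave planting. Section 5 proves part 2 of Theorem 1.1 and Corollary 1.2, and Section 6 proves parts 1 and 3.

## 2 Preliminaries

The letters $c,C$ denote universal positive constants, while $c'$ may depend on $(\varepsilon,p,\beta)$. All three may change between occurrences. We always take $p$ large in terms of $\varepsilon$, and then $n$ large. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$.

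### 2.1 Heat-bath Glauber dynamics

Let $\nu$ be a probability measure on $\{\pm1\}^n$. Its dynamics jumps from $x\in\operatorname{supp}\nu$ to a neighbor $x'$ at rate $\nu(x')/(\nu(x)+\nu(x'))$. We write $L_\nu$ for the generator and

$$\mathcal E_\nu(f,f)=\sum_{\text{edges }\{x,x'\}}\frac{\nu(x)\nu(x')}{\nu(x)+\nu(x')}[f(x)-f(x')]^2,\qquad \mathrm{gap}(\nu)=\inf_f\frac{\mathcal E_\nu(f,f)}{\mathrm{Var}_\nu(f)},$$

with $0/0=0$ in the sum. The dynamics for $\mu_{\tau,k}$ is the dynamics for $\mu$ with jumps out of the ball suppressed. A linear function $f=\langle v,\cdot\rangle$ has $\mathcal E_\nu(f,f)\le\|v\|_2^2$. Hence

$$\|\mathrm{Cov}(\nu)\|_{\rm op}\le1/\mathrm{gap}(\nu).\tag{2}$$

### 2.2 Reference configurations and defect sets

We identify $H$ with its multilinear extension. Replacing $g_S$ by $g_S\tau_S$ moves a reference configuration $\tau$ to $\mathbf 1$. All quantities below are defined after this change of gauge.

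Let $x^B$ be the configuration equal to $-1$ exactly on $B$. Define

$$h_i(B):=\partial_iH(x^B),\qquad h_i:=h_i(\varnothing),\qquad \Lambda(B):=\max_{A\subseteq B}\big\|\nabla^2H(x^A)_{B,B}\big\|_{\rm op}.$$

Suppose that $x\in[-1,1]^n$ equals $1$ off $B$. By multilinearity, $\nabla^2H(x)$ is a convex combination of the matrices $\nabla^2H(x^A)$ with $A\subseteq B$. Integrating along the segment from $\mathbf 1$ to $x$ and applying Cauchy–Schwarz gives

$$\sum_{i\in B}|\partial_iH(x)-h_i|\le2\Lambda(B)|B|.\tag{3}$$

### 2.3 Replica-pair measures

Two distinct configurations span a subcube $\Gamma$, obtained by fixing the coordinates where they agree. Write $\bar x$ for the antipode of $x$ in $\Gamma$. If $\nu>0$ on $\Gamma$, the replica-pair measure of [1] is

$$\nu_\Gamma(x):=\frac{\nu(x)\nu(\bar x)}{Z_\Gamma},\qquad x\in\Gamma,$$

where $Z_\Gamma$ is the normalizing constant.

### 2.4 Two imported results

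**Proposition 2.1** (Anari–Jain–Koehler–Pham–Vuong [3]). *There are universal $A_0,\kappa_0>0$ such that the following holds. If $\Phi$ is multilinear and $\|\nabla^2\Phi(x)\|_{\rm op}\le A_0$ for all $x\in\{\pm1\}^k$, then the measure proportional to $e^\Phi$ has gap at least $\kappa_0$.*

**Proposition 2.2** (Bakry–Émery and Herbst; see [16, Chapter 5]). *Suppose that a probability measure has a log-concave density with respect to the standard Gaussian measure. Then every $L$-Lipschitz function $F$ satisfies $\mathbb Ee^{t(F-\mathbb EF)}\le e^{t^2L^2/2}$ for $t\in\mathbb R$. In particular, $\mathbb P(F\ge\mathbb EF+t)\le e^{-t^2/(2L^2)}$ for $t\ge0$.*

## 3 The abstract weighted-core theorem

This section is deterministic and applies to any multilinear $H$.

### 3.1 The two certificates

Set $\eta:=\min\{1/100,A_0/2\}$. Fix $\theta,W>0$ and a positive multiple $K\le n/2$ of $16$. Define

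$$w_i:=1+\beta(|h_i|\wedge\theta),\qquad w(B):=\sum_{i\in B}w_i,\qquad M:=1+\beta\theta,$$

$$\varphi(h):=\big(1+\beta(|h|\wedge\theta)\big)e^{-3\beta h^+/2}.$$

Then $|B|\le w(B)\le M|B|$, and $\varphi$ is $3\beta$-Lipschitz. We also view $w$ as a function of $x^B$.

**Assumption 3.1** (Replica-core certificate). *If $w(B)\le2W$, then $\beta\Lambda(B)\le\eta$.*

**Assumption 3.2** (Drift certificate).

- (D1) *At most $K/16$ sites have $h_i<\theta$, and $W\le K/16$.*
- (D2) $\sum_i\varphi(h_i)\le\eta W$.
- (D3) *If $|B|\le2K$, then $\beta\Lambda(B)|B|\le\eta\,(w(B)+W)$.*

Throughout the section, $\nu=\mu_{\mathbf 1,k}$ for an integer $k\in[K/4,K]$. The core is $\mathcal A:=\{x^B:w(B)\le W\}$.

### 3.2 Replica-core Dirichlet comparison

The next lemma is [1, Lemma 3.3] for our core. We include the argument because $\nu$ does not have full support.

**Lemma 3.3.** *Under Assumption 3.1 and (D1),*

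$$\sum_{x,x'\in\mathcal A}\nu(x)\nu(x')[f(x)-f(x')]^2\le\frac4{\kappa_0}\mathcal E_\nu(f,f).$$

*Proof.* Let $\Gamma$ be spanned by $x^A,x^{A'}\in\mathcal A$. Since $w(A\cup A')\le2W\le k$, this subcube lies in the ball. The Hamiltonian $\beta H(x)+\beta H(\bar x)$ of $\nu_\Gamma$ has Hessian norm at most $2\beta\Lambda(A\cup A')\le A_0$. The antipodal symmetry of $\nu_\Gamma$ and Proposition 2.1 give

$$\sum_{x\in\Gamma}\nu(x)\nu(\bar x)[f(x)-f(\bar x)]^2\le4Z_\Gamma\mathrm{Var}_{\nu_\Gamma}(f)\le\frac4{\kappa_0}Z_\Gamma\mathcal E_{\nu_\Gamma}(f,f).$$

Consider an edge of $\Gamma$ whose endpoints have $\nu$-masses $s,s'$, and let $t,t'$ be the masses of their antipodes. Its coefficient in $Z_\Gamma\mathcal E_{\nu_\Gamma}$ is

$$\frac{ss'tt'}{st+s't'}\le\frac{ss'}{s+s'}\,(t+t').$$

As $\Gamma$ ranges over the subcubes containing a fixed edge, the antipodal edges are disjoint. The factors $t+t'$ therefore sum to at most one. Summing over $\Gamma$ proves the lemma. □

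### 3.3 Drift toward the core

**Lemma 3.4.** *Under Assumption 3.2, $L_\nu w\le W/4-w/2$ on $\mathcal B(\mathbf 1,k)$.*

*Proof.* Fix $B$ with $|B|\le k$, and let

$$A:=\{i\in[n]:\ \beta|h_i(B)-h_i|>w_i/4\}.$$

For $A'\subseteq A$ with $|A'|\le K$, apply (3) and (D3) to $A'\cup B$. This gives $w(A')\le8\eta\,(w(A')+w(B)+W)$, so

$$w(A')\le16\eta\,(w(B)+W)\le32\eta MK.$$

By (D1), every set of size $K$ has weight at least $15MK/16$. Hence $|A|<K$, and we may take $A'=A$.

An update at $i$ produces $-1$ with probability $\pi_i=(1+e^{2\beta h_i(B)})^{-1}$. For $i\notin A$,

$$\pi_i\le\min\{1,e^{-2\beta h_i+w_i/2}\}\le2e^{-3\beta h_i^+/2}.$$

The restriction to the ball suppresses only jumps that increase $w$. By (D2),

$$L_\nu w(B)\le\sum_iw_i\pi_i-w(B)\le w(A)+2\eta W-w(B)\le18\eta W-(1-16\eta)w(B).\qquad\square$$

**Lemma 3.5** (Confinement). *Under Assumption 3.2, put $\lambda:=W/(8M^2n)$. Then*

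$$\nu\big(d(x,\mathbf 1)\ge2W\big)\le4e^{-\lambda W}.$$

*From any point of $\mathcal B(\mathbf 1,K/8)$, the dynamics reaches distance $k$ from $\mathbf 1$ by time $t$ with probability at most $(1+nt)e^{-\lambda W}$.*

*Proof.* Let $\Psi=e^{\lambda w}$. Jumps of $w$ have size at most $M\le1/\lambda$, and their total rate is at most $n$. Thus

$$\frac{L_\nu\Psi}{\Psi}\le\lambda L_\nu w+\lambda^2M^2n\le\lambda\Big(\frac{3W}8-\frac w2\Big),\qquad\text{so}\qquad L_\nu\Psi\le-\frac{\lambda W}8\Psi+\frac{\lambda W}2e^{\lambda W}.$$

Integration against $\nu$ gives $\nu(\Psi)\le4e^{\lambda W}$, and the first claim follows.

For the second, $w\le MK/8$ initially, while (D1) gives $w\ge3MK/16$ at distance $k$. By optional stopping, the probability is at most

$$\big(e^{\lambda MK/8}+nt\,e^{\lambda W}\big)e^{-3\lambda MK/16}\le(1+nt)e^{-\lambda W}.\qquad\square$$

### 3.4 Main theorem

We join the two estimates by a Lyapunov argument in the manner of [17].

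**Theorem 3.6** (Weighted-core criterion). *Under Assumptions 3.1 and 3.2,*

$$\mathrm{gap}(\nu)\ge\kappa_*:=(8+12/\kappa_0)^{-1}.$$

*Proof.* Lemma 3.4 gives $\nu(w)\le W/2$, so $\nu(\mathcal A)\ge1/2$. It also shows that $\Psi=w+W$ satisfies

$$-\frac{L_\nu\Psi}{\Psi}\ge\frac{w/2-W/4}{w+W}\ge\frac18-\frac38\mathbf 1_{\mathcal A}.$$

For $s,t>0$ we have $(u^2/s-v^2/t)(s-t)\le(u-v)^2$. Applying this on each edge gives

$$\nu\big(-f^2L_\nu\Psi/\Psi\big)=\mathcal E_\nu(f^2/\Psi,\Psi)\le\mathcal E_\nu(f,f).$$

Consequently $\nu(f^2)\le8\mathcal E_\nu(f,f)+3\nu(f^2\mathbf 1_{\mathcal A})$. Subtract a constant from $f$ so that $\nu(f\mathbf 1_{\mathcal A})=0$. By Lemma 3.3,

$$\nu(f^2\mathbf 1_{\mathcal A})=\frac1{2\nu(\mathcal A)}\sum_{x,x'\in\mathcal A}\nu(x)\nu(x')[f(x)-f(x')]^2\le\frac4{\kappa_0}\mathcal E_\nu(f,f).$$

Since $\mathrm{Var}_\nu(f)\le\nu(f^2)$, the theorem follows. □

### 3.5 Cold-start mixing corollary

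**Corollary 3.7.** *Under both assumptions, every $x\in\mathcal B(\mathbf 1,K/8)$ satisfies*

$$\|P_t(x,\cdot)-\nu\|_{\rm TV}\le(1+nt)e^{-\lambda W}+\mu(x)^{-1/2}e^{-\kappa_*t}.$$

*Proof.* Couple the dynamics for $\mu$ and $\nu$ until they reach distance $k$. Then apply Lemma 3.5 and the $L^2$ bound given by Theorem 3.6. □

## 4 Probabilistic verification toolbox

Let $R(x,x')=\langle x,x'\rangle/n$. The covariance of (1) is $n\xi(x,x')$, where $\xi(x,x')$ is the average of $x_Sx'_S$ over $S$. Uniformly in $x,x'$,

$$\xi(x,x')=R(x,x')^p+O(1/n),\qquad1-\xi(x,x')\le2p\,d(x,x')/n.\tag{4}$$

Brackets $\langle\cdot\rangle$ denote averages over independent samples $\sigma^1,\sigma^2,\ldots$ from $\mu$, and $R_{jl},\xi_{jl}$ refer to the pair $(\sigma^j,\sigma^l)$. We fix

$$\gamma:=\sqrt{2\log2},\qquad u_*:=(\beta\vee\beta_{\rm d})\wedge\gamma,\qquad\theta:=\frac{\varepsilon u_*p}{20},$$

$$y:=\gamma-\frac1p,\qquad m_*:=\frac y\beta,\qquad\zeta:=100^{-p}.$$

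For large $p$ we have $\theta\ge1$. An event is called *negligible* if its probability is $O(e^{-\zeta n})$.

### 4.1 Log-concave planting

For $m\in[0,1]$, let $\mathbb P_m$ be the law of the disorder with density $Z^m/\mathbb EZ^m$ with respect to the Gaussian law $\mathbb P$. Draw $g\sim\mathbb P_m$ and $\tau\sim\mu$, and let $\mathbb Q_m$ be the law of $(g_S\tau_S)_S$. Theorem 1.1 is a statement about $\mathbb Q_0$.

Both $Z$ and $\mathbb P$ are gauge invariant. Therefore

$$\frac{d\mathbb Q_m}{d\mathbb P}=\frac{2^ne^{\beta H(\mathbf 1)}Z^{m-1}}{\mathbb EZ^m}=\frac{2^ne^{m\beta H(\mathbf 1)}\mu(\mathbf 1)^{1-m}}{\mathbb EZ^m}.\tag{5}$$

Write $u_m:=\mathbb E_{\mathbb Q_m}H(\mathbf 1)/n$ for the mean energy per spin.

**Lemma 4.1.** *For every $\beta>0$ and $m\in[0,1]$:*

1. *Proposition 2.2 applies to $\mathbb Q_m$.*
2. *Every $g_S$ has mean $\alpha u_m$ under $\mathbb Q_m$.*
3. *The factor $\mu(\mathbf 1)^{1-m}$ is nondecreasing in every $g_S$.*

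*Proof.* The function $\log Z$ is convex in $g$, so the density (5) is log-concave. The law $\mathbb Q_m$ is invariant under permutations of the sites. Hence all $g_S$ have the same mean, which is determined by $u_m$. Finally, $\partial_{g_S}\log\mu(\mathbf 1)=\alpha\beta(1-\langle\sigma_S\rangle)\ge0$. □

As functions of $g$, the energy $H(\mathbf 1)$ is $\sqrt n$-Lipschitz, and $h_i$ is $\sqrt p$-Lipschitz with mean $pu_m$. The linear map $g\mapsto(h_i)_i$ has norm $p$, since its Gram matrix has nonnegative entries and row sums $p^2$. For every $L$-Lipschitz $F:\mathbb R\to\mathbb R$ it follows that

$$\mathbb Q_m\Big(\Big|\frac1n\sum_iF(h_i)-\mathbb E_{\mathbb Q_m}F(h_1)\Big|\ge t\Big)\le2\exp\Big\{-\frac{nt^2}{2p^2L^2}\Big\}.\tag{6}$$

Flipping $\tau_1$ changes the sign of $h_1$ and multiplies $\mu(\tau)$ by $e^{-2\beta h_1}$. Thus, for $F\ge0$,

$$\mathbb E_{\mathbb Q_m}F(h_1)=\mathbb E_{\mathbb Q_m}\big[F(-h_1)e^{-2\beta h_1}\big].\tag{7}$$

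### 4.2 Energies and overlaps

The moment computations in this subsection are classical; compare [6, 7].

**Lemma 4.2.** *Suppose that $m=0$ and $\beta\ge\beta_{\rm d}$, or that $m=m_*$ and $\beta\ge p^2$. Then $(1-1/p)u_*\le u_m\le2u_*$. If $\beta\ge p^2$, then also $u_m\ge y+1/(2p)$.*

*Proof.* Let $I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. For $u>0$, apply a Gaussian tail bound to $H(x)+H(x')$. The expected number of pairs with overlap $t$ and both energies at least $nu$ is at most

$$\exp\Big\{n\Big[2\log2-I(t)-\frac{u^2}{1+(t^p)^+}\Big]+o(n)\Big\}.\tag{8}$$

Put $\gamma_p^2:=\inf_{0<t\le1}(1+t^{-p})I(t)\le\gamma^2$. For $t\le1/2$, the expression is at least $2^{p-3}$. For $t=1-2\delta\ge1/2$, use $I(t)\ge1/8$ and $t^{-p}\ge1+2p\delta$. Since $\log2-I(t)$ is the binary entropy of $\delta$,

$$(1+t^{-p})I(t)\ge2\big(I(t)+p\delta/8\big)\ge2\log2-2\log(1+e^{-p/8}).$$

Hence $\gamma-\gamma_p\le2e^{-p/8}$.

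For $0<u\le\gamma_p$, (8) shows that $N=\#\{x:H(x)\ge nu\}$ satisfies $\mathbb EN^2\le e^{o(n)}(\mathbb EN)^2$. By Paley–Zygmund, $N\ge\mathbb EN/2$ with probability $e^{-o(n)}$. Gaussian concentration of $\log Z$ then gives, for every $\beta$,

$$\tfrac1n\mathbb E\log Z\ge\log2-u^2/2+\beta u-o(1).\tag{9}$$

Let $m=0$. By (9) and Jensen's inequality, $\frac1n\mathbb E\log Z\to\log2+\beta^2/2$ for $\beta<\gamma_p$. This function of $\beta$ is convex, with derivative $u_0$. So $u_0\to\beta$ for $\beta<\gamma_p$, and $u_0\ge\gamma_p-o(1)$ for larger $\beta$. Also $u_0\le\mathbb E\max H/n\le\gamma$. These bounds imply the claims.

Let $m=m_*$. Tilting by $Z^m$ increases the mean of $\log Z$, and $\beta\langle H\rangle\ge\log Z-n\log2$. Thus (9) with $u=\gamma_p$ gives

$$u_m\ge\gamma_p-\frac{\log2}\beta-o(1)\ge y+\frac1{2p}.$$

The same case of (9) gives $\mathbb EZ^m\ge e^{ny\gamma_p-o(n)}$. By (5) and a Chernoff bound, with $u=\gamma+1/p$,

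$$\mathbb Q_m\big(H(\mathbf 1)\ge nu\big)\le\exp\big\{n[\log2-y\gamma_p+yu-u^2/2]+o(n)\big\}=o(1).\tag{10}$$

Indeed, the bracket equals $y(\gamma-\gamma_p)-3/(2p^2)<0$. Concentration of $H(\mathbf 1)$ gives $u_m\le\gamma+1/p+o(1)$. □

**Lemma 4.3** (Overlap gap). *Let $\beta\ge p^2$ and $m\in\{0,m_*\}$, and let $K$ be as in Theorem 1.1, with $a$ depending only on $\varepsilon$. Put $\mathcal H:=\{x:H(x)\ge ny\}$. Then $\mathbb E_{\mathbb P_m}\mu(\mathcal H^c)=o(1)$. With $\mathbb P_m$-probability $1-o(1)$, all $x,x'\in\mathcal H$ satisfy one of*

$$|R(x,x')|\le\tfrac1{2000},\qquad d(x,x')\le K/2,\qquad p\text{ is even and }d(x,-x')\le K/2.$$

*Proof.* The first claim follows from Lemma 4.2 and concentration of $H(\mathbf 1)$.

A violating pair has overlap $|t|>1/2000$, and $q:=(t^p)^+\le e^{-a}+o(1)$. For $u=y$, the bracket in (8) is at most

$$\frac3p+\frac{2q\log2}{1+q}-I(t).$$

Choose $t_0<1$ with $I(t_0)>2\log2/(1+e^a)$. For $|t|\ge t_0$ use $q\le e^{-a}+o(1)$. For $|t|\le t_0$ use $q\le t_0^p$ and $I(t)\ge I(1/2000)$. In both cases the bracket is at most $-c_\varepsilon<0$, with $c_\varepsilon$ independent of $p$. This proves the claim for $m=0$.

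For $m=m_*$, (10) shows that $Z\le2^{n+1}e^{\beta n(\gamma+1/p)}$ with $\mathbb P_m$-probability $1-o(1)$. On this event $d\mathbb P_m/d\mathbb P\le e^{Cn/p}$, and $C/p<c_\varepsilon$ for large $p$. □

### 4.3 Sparse Hessians

**Lemma 4.4.** *Suppose that $0\le u_m\le2u_*$. If $|B|=\delta n\le n/p$, then*

$$\mathbb Q_m\big(\Lambda(B)\ge4u_*p^2\delta+t\big)\le2\cdot18^{|B|}\exp\Big\{-\frac{nt^2}{56p^2}\Big\},\qquad t>0.\tag{11}$$

*Outside a negligible event, all such $B$ satisfy*

$$\Lambda(B)\le4u_*p^2\delta+Cp\sqrt{\delta\log(e/\delta)+\zeta}.\tag{12}$$

*Proof.* Put $k=|B|$. Fix a configuration $x$ and a unit vector $v$ supported on $B$. Then

$$v^\top\nabla^2H(x)v=\alpha\sum_Sg_Sx_S\sum_{i\ne j\in S}v_iv_jx_ix_j.$$

A uniform $p$-set contains $j$ given sites with probability at most $(p/n)^j$, and $\|v\|_1^2\le k$. So the mean of this linear functional is at most $u_mp^2\delta$ in absolute value. Its squared Lipschitz constant is at most

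$$n\big[2(p/n)^2+4k(p/n)^3+k^2(p/n)^4\big]\le7p^2/n.$$

The norm of a symmetric $k\times k$ matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net of the sphere. Such a net can be chosen of size at most $9^k$. Apply Lemma 4.1 and a union bound over the net and the $2^k$ sets $A\subseteq B$. This gives (11).

There are at most $(e/\delta)^{\delta n}$ sets of size $\delta n$. A further union bound gives (12). □

If $\delta\le2a/p$ and $p$ is large, then $\delta\log(e/\delta)+\zeta\le4a\beta_{\rm d}^2\le4au_*^2$. The right side of (12) is then at most $C\sqrt a\,u_*p$. We now fix $a=c\varepsilon^2\le1/4$ so that (12) implies

$$\Lambda(B)\le\eta\theta/2\qquad\text{for }|B|\le2K.\tag{13}$$

### 4.4 Counting weak fields

Put $r:=\exp\{-(1-\varepsilon/4)u_*^2p/2\}$. For $\beta\ge(1+\varepsilon)\beta_{\rm d}$ we have $2^{-p}\le r\le p^{-1-\varepsilon/2}$. For $\beta\ge\gamma$ we have $r\le2^{-3p/4}$.

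**Lemma 4.5.** *Let $\beta\ge(1+\varepsilon)\beta_{\rm d}$, with $m$ as in Lemma 4.2. Outside a $\mathbb Q_m$-negligible event, at most $2rn\le K/16$ sites have $h_i<\theta$, and (D3) holds for all $B$ with $4rn\le|B|\le2K$, whatever the value of $W$.*

*Proof.* By Lemmas 4.1 and 4.2,

$$\mathbb Q_m(h_1\le2\theta)\le\exp\{-(pu_m-2\theta)^2/(2p)\}\le r.$$

Apply (6) with $t=r$ to the function that equals $1$ below $\theta$, equals $0$ above $2\theta$, and is linear in between. This proves the first claim. If $|B|\ge4rn$, it follows that $w(B)\ge\beta\theta|B|/2$. Now (13) gives (D3). □

## 5 Application I: the gapped states

### 5.1 The certificates for $\beta\le p^2$

**Proposition 5.1.** *If $(1+\varepsilon)\beta_{\rm d}\le\beta\le p^2$, then both certificates hold with $W:=2Mrn/\eta$, outside a $\mathbb Q_0$-negligible event.*

*Proof.* Since $u_*\le\beta$, we have $\varphi(h)\le Me^{-u_*h}$. Lemmas 4.1 and 4.2 give

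$$\mathbb E_{\mathbb Q_0}\varphi(h_1)\le M\exp\{-u_*u_0p+u_*^2p/2\}\le Mr.$$

Thus (6) with $t=Mr$ gives (D2).

Put $\delta_0=2W/n\ge4r$. We claim that $\delta_0$ and $\beta^2p^2\delta_0\log(e/\delta_0)$ tend to zero as $p\to\infty$, uniformly in $\beta$. For $\beta\ge\gamma$, this holds because $r\le2^{-3p/4}$ and the other factors are polynomial in $p$. For $\beta\le\gamma$, put $s=\beta^2p\ge2(1+\varepsilon)\log p$. Both quantities are then at most

$$Cps^3e^{-(1-\varepsilon/4)s/2}\le Cp^{-\varepsilon/2}\log^3p.$$

Since $\beta^2p\ge1$, it follows that $p\delta_0\to0$, so $W\le K/16$. By (12), $\beta\Lambda(B)\le\eta$ whenever $|B|\le2W$. This proves Assumption 3.1, and also (D3) for $|B|\le4rn$. Lemma 4.5 supplies the remaining conditions. □

### 5.2 Small local fields under the tilted law

In Sections 5.2–5.4 we assume $p^2\le\beta\le2^p$ and take $m=m_*$. Define

$$\rho:=2^{-p}p^{-1/2},\qquad b:=\beta/\beta_{\rm G}=\beta p^2\rho\le p^{3/2},\qquad s(B):=\frac1n\sum_{i\in B}(|h_i|\wedge1).$$

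Let $\mathcal F_B$ be generated by the couplings $g_S$ with $|S\cap B|\ge2$. Note that $\Lambda(B)$ is $\mathcal F_B$-measurable.

**Lemma 5.2.** *Let $|B|\le n/p^2$ and $\ell\ge p$. On the event $\Lambda(B)\le1$,*

$$\mathbb E_{\mathbb Q_m}\big[e^{-\ell ns(B)}\mid\mathcal F_B\big]\le(C\rho/\ell)^{|B|}.$$

*Proof.* For $i\in B$, let $\mathcal S_i=\{S:S\cap B=\{i\}\}$, and write

$$h_i=\alpha\sum_{S\in\mathcal S_i}g_S+z_i.$$

The variable $z_i$ is $\mathcal F_B$-measurable. The first term is $\partial_iH$ at the point that equals $0$ on $B$ and $1$ elsewhere. Hence (3) gives $\sum_{i\in B}|z_i|\le2|B|$. Also $v:=\alpha^2|\mathcal S_i|$ lies in $[p-1,p]$, because $|B|\le n/p^2$.

Condition on all couplings outside $\mathcal S_i$ and on all differences of couplings within $\mathcal S_i$. By (5) and part 3 of Lemma 4.1, the conditional density of $h_i$ is proportional to $\phi$ times a nondecreasing function. Here $\phi$ is the density of $N(yv+z_i,v)$. At any $h\in[-1,1]$, the conditional density is therefore at most

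$$\frac{\phi(h)}{\int_1^\infty\phi}\le C\rho\,e^{2|z_i|}.\tag{14}$$

To check this inequality, suppose first that $yv+z_i\ge1$. The denominator is at least $1/2$. For the numerator, use

$$\phi(h)\le v^{-1/2}e^{-y^2v/2+y(h-z_i)},\qquad y^2v/2\ge p\log2-C.$$

If instead $yv+z_i<1$, then $z_i\le-p$. Comparing $\phi(h)$ with the minimum of $\phi$ on $[1,2]$ bounds the ratio by

$$\exp\{3(3+2|z_i|)/(2v)\}\le e^{|z_i|}\le\rho e^{2|z_i|}.$$

For $\ell\ge p$ we have $e^{-\ell}\le\rho/\ell$. So (14) bounds the conditional mean of $e^{-\ell(|h_i|\wedge1)}$ by $C\rho e^{2|z_i|}/\ell$. The conditioning fixes $\mathcal F_B$ and every $h_j$ with $j\in B\setminus\{i\}$. We can therefore remove the factors of $e^{-\ell ns(B)}$ one at a time. □

**Lemma 5.3** (Weighted sparse bound). *There is a universal $C_1\ge1$ such that, outside a $\mathbb Q_m$-negligible event,*

$$\frac{|B|}n+\frac{\Lambda(B)^2}{p^2}\le C_1\Big(\ell s(B)+\frac\rho\ell\Big)\qquad\text{for all }|B|\le4rn,\ \ \ell\in[p,2^p],\tag{15}$$

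$$\sum_i\varphi(h_i)\le C_1n\rho/\beta.\tag{16}$$

*Proof.* If $\delta=|B|/n\le p^{-2}$, then $p^2\delta\le p\sqrt\delta$. Integrating (11) gives $\mathbb E_{\mathbb Q_m}e^{cn\Lambda(B)^2/p^2}\le C^{|B|}$. By Lemma 5.2,

$$\mathbb E_{\mathbb Q_m}\sum_{|B|\le n/p^2}\mathbf 1_{\{\Lambda(B)\le1\}}\,e^{|B|+cn\Lambda(B)^2/p^2-\ell ns(B)}\le\sum_B\Big(\frac{C\rho}\ell\Big)^{|B|}\le e^{Cn\rho/\ell}.$$

By Markov's inequality, every term is at most $e^{(C+1)n\rho/\ell}$, except with probability $e^{-n\rho/\ell}\le e^{-\zeta n}$. Take a union bound over the integers $\ell\in[p,2^p]$. Real values of $\ell$ follow by rounding. Finally, $4r\le p^{-2}$, and (12) gives

$$\Lambda(B)\le2^{-p/4}\qquad\text{for }|B|\le4rn.\tag{17}$$

This proves (15).

For $B=\{1\}$ we have $z_1=0$, so (14) bounds the density of $h_1$ on $[-1,1]$ by $C\rho$. By (7),

$$\mathbb E_{\mathbb Q_m}\varphi(h_1)\le2\,\mathbb E_{\mathbb Q_m}\big[e^{-\beta h_1/2};\,h_1\ge0\big]\le C\rho/\beta+2e^{-\beta/2}\le C\rho/\beta.$$

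Apply (6) with $t=\rho/\beta$ and $L=3\beta$. The exponent is at least $n64^{-p}/(18p^3)\ge\zeta n$, which proves (16). □

### 5.3 The certificates under the tilted law

**Proposition 5.4.** *Let $W:=C_2(1+b^2)n\rho/\beta$, with $C_2$ a large universal constant. Outside a $\mathbb Q_m$-negligible event, the drift certificate holds. If $b\le c_0$ for a small universal $c_0$, then so does the replica-core certificate.*

*Proof.* We have $W/n=C_2(\rho/\beta+\beta p^4\rho^3)\le2^{-p}\le r$. Thus Lemma 4.5 gives (D1), and (16) gives (D2). By Lemma 4.5, we need to check (D3) only for $|B|\le4rn$. Since $\theta\ge1$, we have $w(B)\ge\beta ns(B)$.

Suppose that $s(B)>\rho/p^2$. Then (15) with $\ell=p$ gives $|B|\le2C_1pns(B)$. By (17), $\Lambda(B)|B|\le\eta ns(B)$, as required.

Otherwise, put $t=\max\{s(B),\rho/\beta^2\}$ and $\ell=\sqrt{\rho/t}\in[p,\beta]$. By (15) and Young's inequality,

$$\frac{\Lambda(B)|B|}n\le Cp(\rho t)^{3/4}\le\eta t+Cp^4\rho^3\le\eta s(B)+C(1+b^2)\frac\rho{\beta^2}.$$

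This gives (D3) when $C_2$ is large.

Finally, suppose that $w(B)\le2W$. Then $|B|\le4rn$, and (15) with $\ell=\beta$ gives

$$\beta^2\Lambda(B)^2\le C_1\beta^2p^2\Big(\frac{2W}n+\frac\rho\beta\Big)\le Cb(1+b^2).$$

The right side is at most $\eta^2$ for $b\le c_0$. □

### 5.4 Removing the tilt

We show that the tilted Gibbs measure has many nearly orthogonal samples, using an identity of Ghirlanda–Guerra type [18]. We then use Subag's observation [19] that the free energy of many orthogonal replicas is very well concentrated.

**Lemma 5.5.** *Every $\mathbb Q_m$-negligible event has $\mathbb Q_0$-probability at most $e^{-c'n}$.*

*Proof.* Put $\varepsilon_1=1000^{-p}$ and

$$\varepsilon_2:=\frac{4pW}n\le\frac{Cp^4\rho}\beta\le\frac1{8p\beta}.$$

By Proposition 5.4 and Lemma 3.5, two replicas under $\mathbb P_m$ are at a distance in $[2W,K]$ with probability $o(1)$. Combine this with Lemma 4.3 and (4), using the symmetry $x\mapsto-x$ when $p$ is even. With probability $1-o(1)$,

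$$|\xi_{12}|\le\varepsilon_1\qquad\text{or}\qquad\xi_{12}\ge1-\varepsilon_2.\tag{18}$$

Let $\mathcal O_k$ be the event that $|\xi_{jl}|\le\varepsilon_1$ for all distinct $j,l\le k$. Put $q_k=\mathbb E_{\mathbb P_m}\langle\mathbf 1_{\mathcal O_k}\rangle$, so that $q_1=1$. Gaussian integration by parts gives, for $j\le k$,

$$\mathbb E_{\mathbb P_m}\big\langle\mathbf 1_{\mathcal O_k}H(\sigma^j)\big\rangle=\beta n\,\mathbb E_{\mathbb P_m}\Big\langle\mathbf 1_{\mathcal O_k}\Big(\sum_{l\le k}\xi_{jl}-(k-m)\xi_{j,k+1}\Big)\Big\rangle.$$

By Lemma 4.1, the left side is $nu_mq_k+o(n)$. Sum over $j$ and use (18):

$$\frac{ku_m}\beta q_k\le(k+2k^2\varepsilon_1)q_k-(k-m)(1-\varepsilon_2)(q_k-q_{k+1})+o(1).$$

Since $k(1-m-\varepsilon_2)\le(k-m)(1-\varepsilon_2)\le k$, this implies

$$q_{k+1}\ge\Big(\frac{u_m-y}\beta-\varepsilon_2-2k\varepsilon_1\Big)q_k-o(1).$$

By Lemma 4.2 and $\beta\le2^p$, the bracket is at least $1/(4p\beta)$ for all $k\le200^p$. Fix $k=200^p$. We conclude that $\liminf_nq_k>0$.

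Let $Y=Z^k\langle\mathbf 1_{\mathcal O_k}\rangle$ be the partition function of $k$ replicas restricted to $\mathcal O_k$. As $m/k\le1$, we have $\mathbb EY^{m/k}\ge q_k\,\mathbb EZ^m$. For each tuple in $\mathcal O_k$, the linear functional $\sum_jH(\sigma^j)$ of $g$ has squared norm at most $n(k+k^2\varepsilon_1)\le2nk$. Hence $(m/k)\log Y$ has squared Lipschitz constant at most $2y^2n/k$. Gaussian concentration and $Y\le Z^k$ give

$$\log\mathbb EZ^m\le m\,\mathbb E\log Z+y^2n/k+O(1).$$

With $\mathbb P$-probability at least $1-e^{-c'n}$, we also have $m\log Z\ge m\,\mathbb E\log Z-n/k$. This event is gauge invariant, so it has the same probability under $\mathbb Q_0$. On it,

$$\frac{d\mathbb Q_0}{d\mathbb Q_m}=\frac{\mathbb EZ^m}{Z^m}\le e^{3n/k}\le e^{\zeta n/2}.\qquad\square$$

### 5.5 Proof of Theorem 1.1, part 2, and of Corollary 1.2

Call $\tau$ *certified* if both certificates hold in its gauge. By Propositions 5.1 and 5.4 and Lemma 5.5, a Gibbs sample is certified with probability at least $1-e^{-c'n}$. Neither $W/n$ nor $M$ depends on $n$, so $\lambda W\ge c'n$. A union bound gives $\max|H|\le2n$ with probability at least $1-e^{-cn}$, and then $\min\mu\ge2^{-n}e^{-4\beta n}$. Theorem 3.6 and Corollary 3.7, with $k=K$, prove part 2.

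For the corollary, Markov's inequality shows that the certified configurations have $\mu$-mass at least $1-e^{-c'n}$, with probability at least $1-e^{-c'n}$. Choose a maximal family of certified configurations $\tau_j$ with pairwise distances greater than $K/2$. The balls $\mathcal C_j:=\mathcal B(\tau_j,K/4)$ are disjoint, and the balls $\mathcal B(\tau_j,K)$ cover all certified configurations. Since $2W\le K/8$, Lemma 3.5 gives

$$\mu\big(\mathcal B(\tau_j,K)\setminus\mathcal B(\tau_j,K/8)\big)\le8e^{-\lambda W}\mu(\mathcal C_j).$$

Summing over $j$ shows that the inner balls $\mathcal B(\tau_j,K/8)$ have total mass at least $1-e^{-c'n}$.

Theorem 3.6 with $k=K/4$ gives the gap, and (2) gives the covariance bound. By Lemma 3.5, the dynamics for $\mu$ and $\mu_j$, both started from $\mu_j$, agree until time $e^{c'n}$ except with probability $e^{-c'n}$. The last estimate of the corollary follows from the gap of $\mu_j$. □

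## 6 Application II: the two ends of the range

### 6.1 Proof of Theorem 1.1, part 1

Here $u_*=\beta_{\rm d}$. Under $\mathbb Q_1$ the couplings are independent $N(\alpha\beta,1)$ variables. Thus $u_1=\beta$ and $h_1\sim N(\beta p,p)$. Since $(\beta p+2\theta)/\sqrt p\le(1-0.9\varepsilon)\sqrt{2\log p}$, we have $\mathbb Q_1(h_1\le-2\theta)\ge4/p$.

By (6) and Lemma 4.4, the following holds outside a $\mathbb Q_1$-negligible event: (13) is valid, and at least $2n/p\ge8K$ sites have $h_i\le-\theta$. By (9) with $u=\beta$ and concentration, $d\mathbb Q_0/d\mathbb Q_1=\mathbb EZ/Z\le e^{\zeta n/2}$ with $\mathbb Q_0$-probability $1-o(1)$. So both properties hold with $\mathbb Q_0$-probability $1-o(1)$.

Let $|B|\le K$. Fewer than $K$ sites satisfy $|h_i(B)-h_i|\ge\theta$, since otherwise (3) and (13) would give $K\theta\le2\eta K\theta$. Hence at least $6K$ sites outside $B$ have $h_i(B)\le0$. Each of them flips at rate at least $1/2$, while $|B|$ decreases at rate at most $K$.

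The distance from $\tau$ therefore has drift at least $2K$ until the chain leaves the ball. Its martingale part has variance at most $n$ at time $1$. By Chebyshev's inequality, the chain stays in the ball until time $1$ with probability at most $n/K^2=o(1)$. □

### 6.2 A lower bound on the width of a state

From now on $m=0$ and $\beta\ge\beta_{\rm G}\ge p^2$. We keep the notation $\rho$, $b=\beta/\beta_{\rm G}$ and $s(B)$, with no upper bound on $\beta$. Define

$$\chi:=\mathbf 1_{\{d(\sigma^1,\sigma^2)\le K\}},\qquad\delta:=\chi\,d(\sigma^1,\sigma^2)/n.$$

**Lemma 6.1.** *There is a universal $c_1>0$ such that $\mathbb E\langle\delta\rangle\ge c_1\rho/\beta$.*

*Proof.* We use Stein's method for $h_1$ under $\mathbb Q_0$. Let $D$ be the derivative in $g$ along the vector

$$U_S:=\alpha\Big(\frac{1+1/p}n-\frac{\mathbf 1_{\{1\in S\}}}p\Big).$$

Direct computation gives

$$Dh_1=-1+o(1),\qquad\sum_SU_Sg_S=\Big(1+\frac1p\Big)\frac{H(\mathbf 1)}n-\frac{h_1}p,\qquad D\log\mu(\mathbf 1)=-\beta\langle J\rangle+o(1),$$

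where, with $R=R(x,\mathbf 1)$,

$$J(x):=R^p-x_1R^{p-1}-\frac{1-R^p}p.$$

Always $J\le2$. Also $J\le0$ if $|R|\le1/2000$, or if $R\ge0$ and $x_1=1$. When $p$ is even, both $J$ and $\mu$ are even. Lemma 4.3 and symmetry among the sites therefore give

$$\mathbb E_{\mathbb Q_0}\langle J^+\rangle\le4\,\mathbb E_{\mathbb Q_0}\mu\big(x_1=-1,\ d(x,\mathbf 1)\le K\big)+o(1)=4\,\mathbb E\langle\delta\rangle+o(1).$$

Let $\psi:\mathbb R\to[0,1]$ be Lipschitz, and put $y_+=(1+1/p)\gamma$. Integrate $D[\psi(h_1)\mu(\mathbf 1)]$ by parts under $\mathbb P$. Since $H(\mathbf 1)/n$ concentrates at $u_0\le\gamma$, we obtain

$$\mathbb E_{\mathbb Q_0}\big[-\psi'(h_1)+\psi(h_1)(h_1/p-y_+)\big]\le4\beta\,\mathbb E\langle\delta\rangle+o(1).\tag{19}$$

Let $\phi$ and $\Phi$ be the density and distribution function of $N(py_+,p)$. Choose the Stein solution

$$\psi(h):=\frac1{\phi(h)}\int_{-\infty}^h\big(\mathbf 1_{\{t\le-1\}}-\Phi(-1)\big)\phi(t)\,dt.$$

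It is Lipschitz and nonnegative. By monotonicity of the Mills ratio, its maximum is attained at $-1$ and is at most $\Phi(-1)/\phi(-1)\le1/y_+\le1$.

With this choice, the left side of (19) equals $\Phi(-1)-\mathbb Q_0(h_1\le-1)$. We have $\Phi(-1)\ge\phi(-2)\ge c\rho$. By (7), $\mathbb Q_0(h_1\le-1)\le e^{-2\beta}\le c\rho/2$. □

### 6.3 The Hessian between two nearby replicas

Take $\sigma^1$ as the reference configuration, and let $B$ be the defect set of $\sigma^2$.

**Lemma 6.2.** *If $C_0$ is a large universal constant and $\beta\ge C_0\beta_{\rm G}$, then with probability $1-o(1)$, either $\chi=0$ or*

$$4\Lambda(B)\le\beta p^2\delta+c_1p^2\rho.\tag{20}$$

*Proof.* Suppose first that $\beta\le2^p$. By Lemma 5.5, we may assume that (15), (16) and the drift certificate hold for both replicas. By Lemma 3.5, we may also assume that $|B|\le2W\le4rn$ when $\chi=1$.

For $i\in B$, the local field of $\sigma^2$ in its own gauge is $-h_i(B)$. Moreover,

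$$|h_i|\wedge1\le|h_i-h_i(B)|+(h_i^-\wedge1)+\big((-h_i(B))^-\wedge1\big).$$

Since $\beta(h^-\wedge1)\le\varphi(h)$, the bounds (3) and (16) give

$$s(B)\le2\Lambda(B)\delta+2C_1\rho/\beta^2.$$

Insert this in (15) with $\ell=\beta/(8C_1)$:

$$\Lambda(B)^2\le\tfrac14\beta p^2\delta\,\Lambda(B)+Cp^2\rho/\beta.$$

Thus $4\Lambda(B)\le\beta p^2\delta+Cp^2\rho/\sqrt b$. This implies (20) when $b\ge C_0$.

Suppose now that $\beta>2^p$. Concavity gives $\delta\log(e/\delta)\le\zeta+\delta\log(1/\zeta)\le\zeta+5p\delta$. By (12) and the AM–GM inequality,

$$4\Lambda(B)\le Cp^2\delta+Cp\sqrt{p\delta}+Cp10^{-p}\le\beta p^2\delta+Cp2^{-p}.$$

Since $p2^{-p}=p^2\rho/\sqrt p$, (20) holds for large $p$. □

### 6.4 Proof of Theorem 1.1, part 3

Put

$$\Delta^2:=\mathbb E\langle\delta^2\rangle,\qquad V:=\mathbb E\big\langle\chi\,(R_{13}-R_{23})^2\big\rangle.$$

Lemma 6.1 gives $\Delta\ge c_1\rho/\beta$. We first show that $V\ge\Delta^2-o(1)$.

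Consider the Gaussian process

$$T(x,x'):=\big(\nabla H(x)-\nabla H(x')\big)\cdot(x-x').$$

Uniformly over configurations $x,x',z$,

$$\tfrac1n\mathbb E[T(x,x')H(z)]=p\big(R(x,z)^{p-1}-R(x',z)^{p-1}\big)\big(R(x,z)-R(x',z)\big)+o(1).$$

Gaussian integration by parts therefore yields

$$\tfrac1n\mathbb E\langle\chi T(\sigma^1,\sigma^2)\rangle=2\beta p\,\mathbb E\Big\langle\chi\big[(1-R_{12}^{p-1})(1-R_{12})-(R_{13}^{p-1}-R_{23}^{p-1})(R_{13}-R_{23})\big]\Big\rangle+o(1).$$

When $\chi=1$, we have $1-R_{12}=2\delta$ and $p\delta\le1/4$. Hence $1-R_{12}^{p-1}\ge p\delta$, and

$$\tfrac1n\mathbb E\langle\chi T\rangle\ge4\beta p^2\Delta^2-2\beta p^2V-o(1).\tag{21}$$

On the other hand, (3) gives $T(\sigma^1,\sigma^2)\le4\Lambda(B)|B|$. The process $T$ consists of $4^n$ Gaussians of variance $O(n)$, so $\mathbb E\max T^2=O(n^2)$. The exceptional event of Lemma 6.2 thus contributes $o(n)$, and

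$$\tfrac1n\mathbb E\langle\chi T\rangle\le\beta p^2\Delta^2+c_1p^2\rho\Delta+o(1)\le2\beta p^2\Delta^2+o(1).$$

Comparison with (21) gives

$$V\ge\Delta^2-o(1)\ge(c_1\rho/\beta)^2-o(1).\tag{22}$$

It remains to deduce a small gap. On the event of Lemma 4.3, the relation $d(x,x')\le K$ is an equivalence relation on $\mathcal H$, because there it implies $d(x,x')\le K/2$. Let $\mathcal C$ be one of its classes, let $\tau\in\mathcal C$, and let $f=R(\cdot,z)$ for a configuration $z$. Since $\mathcal C\subseteq\mathcal B(\tau,K)$, (2) gives

$$\mu(\mathcal C)\,\mathrm{Var}_{\mu(\cdot\mid\mathcal C)}(f)\le\mathrm{Var}_{\mu_{\tau,K}}(f)\le\min\Big\{1,\frac1{n\,\mathrm{gap}(\mu_{\tau,K})}\Big\}.$$

Multiply by $2\mu(\tau)\mu(z)$, sum over $\tau\in\mathcal H$ and all $z$, and average over the disorder. The left side becomes $V-o(1)$. By (22),

$$\mathbb E\min\Big\{1,\frac1{n\,\mathrm{gap}(\mu_{\tau,K})}\Big\}\ge\frac12\Big(\frac{c_1\rho}\beta\Big)^2-o(1).$$

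Hence $\mathrm{gap}(\mu_{\tau,K})\le1/(c'n)$ with probability at least $c'$, where $c'=(c_1\rho/\beta)^2/5$. □
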